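\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[inline]{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\state}{\mathcal{S}}
\newcommand{\action}{\mathcal{A}}
\newcommand{\obs}{\mathcal{O}}
\newcommand{\cone}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\risk}{risk}
\DeclareMathOperator{\diam}{diam}

\title{When Is a Penalty Enough? A Dimension Threshold for\\ Reward-Only Safety under Partial Observability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A common way to make a reinforcement learning agent safe is to penalise unsafe terminal states. In a finite MDP, any penalty beyond a finite \textit{Minmax penalty} makes optimal policies minimise the probability of failure, whatever the task. Real agents, however, act on noisy observations. We study whether the guarantee survives in finite POMDPs whose episodes end at a geometric rate and in which the agent knows which observations are possible. The answer depends on a \textit{belief dimension} $d$, which compares how fast observations branch with how fast beliefs forget. Suppose that $d<1$ and that the failure probabilities are random and repeat with a sufficiently long period. Then almost surely the Minmax penalty is finite and the safest policy needs only a finite window of the past. Suppose instead that $d>1$ and that all transition and observation probabilities are positive. Then, after an arbitrarily small finite-memory change to the dynamics, no penalty works on an open set of failure probabilities. Finally, we construct a finite POMDP with $d<1$ and a task for which no computable, polynomially bounded reward makes every optimal policy both safe and best among the safe policies.
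\end{abstract}

\section{Introduction}

Agents trained by reinforcement learning (RL) are increasingly expected to act where mistakes cannot be undone. A robot crossing a warehouse should reach its destination, but above all it should avoid a collision. It must usually do so without knowing exactly where the dangers are.

One approach is to state safety as a separate constraint \citep{altman}. A simpler one, in the spirit of the \textit{reward hypothesis} \citep{sutton}, is to add a penalty for failure and leave the learning objective alone. \citet{rosarl} asked whether such a scalar reward is enough. They introduced the \textit{Minmax penalty}, beyond which optimal policies minimise the probability of failure for every task, and related it to the diameter and controllability of the environment.

Their analysis assumes that the state is observed, although their continuous-control agents perceive obstacles through a simulated lidar. The difference matters. A finite MDP has finitely many decisions, so every unsafe decision adds a definite amount of risk. An agent with a noisy sensor can hold infinitely many beliefs. \emph{If these come arbitrarily close to a point where two actions are equally safe, a small task reward can outweigh any fixed penalty.} Whether they do is a circular question, since the safest policy decides which beliefs are visited.

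We show that it is governed by one number, the \textit{belief dimension} $d$, with a threshold at $d=1$. We work with finite POMDPs that end at a geometric rate and in which the agent knows which observations are possible. Our contributions are:
\begin{enumerate*}[label=(\roman*)]
\item \textbf{Penalties below dimension one}: If $d<1$, then for almost all failure probabilities that repeat with a long enough period, the Minmax penalty is finite and a finite-window policy is exactly the safest. The penalty obeys a power-law tail bound with any exponent below $1-d$, and $1-d$ cannot be improved in general;
\item \textbf{No penalty above dimension one}: If $d>1$ and the dynamics are strictly positive, an arbitrarily small finite-memory change to them yields an open set of failure probabilities for which one task defeats every penalty;
\item \textbf{No reward in the worst case}: In one finite POMDP with $d<1$, no computable, polynomially bounded reward expresses ``be as safe as possible, then do the task'', even if it reads the whole hidden trajectory.
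\end{enumerate*}
Under partial observability, then, a scalar reward is not always enough, and whether a penalty typically suffices depends on the agent's sensors.

\section{Background}

An \textit{environment} has finite sets of internal states $\state$, actions $\action$ with $|\action|\ge2$, and observations $\obs$, together with an initial distribution $b_0$ and non-negative matrices $M_{ao}$. After action $a$ in state $s$, the episode moves to $s'$ and emits $o$ with probability $M_{ao}(s,s')$. With the remaining probability $e(s,a)$ it ends. We assume $e(s,a)\ge1-\gamma$ for some $\gamma<1$, so $D=1/(1-\gamma)$ bounds the expected length of an episode.

A \textit{hazard} $c$ specifies how episodes end. The agent enters an unsafe absorbing state with probability $c(s,a)\in[0,e(s,a)]$, and a safe one with probability $e(s,a)-c(s,a)$. A \textit{random hazard} has independent uniform entries. A \textit{task} is a reward function $r:\state\times\action\to[-1,1]$. Rewards are not part of the observation.

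A \textit{history} $h$ is a finite sequence of pairs $(a,o)$, and $M_h$ is the product of their matrices. A \textit{policy} maps histories to actions. Its \textit{risk} is its probability of entering the unsafe state. Under a penalty $\lambda\ge0$, a policy is \textit{optimal} if it maximises $\mathbb{E}\sum_t r(s_t,a_t)-\lambda\risk(\pi)$. Optimal policies exist by compactness, and randomisation does not help. Beliefs are row vectors, $|\cdot|$ is the $\ell_1$ norm, and the belief after $h$ is
\[
F_h(b)=bM_h/|bM_h|.
\]

An environment is \textit{regular} if $\state$ is partitioned into \textit{locations} as follows. The support of $b_0$ lies in one location. For each location $X$ and pair $(a,o)$, the rows of $M_{ao}$ indexed by $X$ are either all zero, or all non-zero and supported in one common location. The agent therefore knows its location, and the location determines which observations are possible. MDPs are regular, with one location per state. So are \textit{positive} environments, in which every $M_{ao}$ is strictly positive and there is a single location.

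\section{Avoiding Unsafe States under Partial Observability}\label{sec:main}

We adopt the objective of \citet{rosarl}, measured from the initial distribution and with the penalty written as a positive number.

\begin{definition}[Safe Policy and Minmax Penalty]
A policy is \textit{safe} if it minimises the risk. The Minmax penalty $\lambda^*\in[0,\infty]$ is the infimum of those $\lambda$ for which, in every task, every optimal policy is safe.
\end{definition}

To see what can go wrong, consider the \textit{hidden-side walk}. A danger lies on the left or the right, and changes side with probability $p$ at each step. A sensor then reports its side and errs with probability $q$. The agent has two actions. They affect its chance of failure but not the dynamics, and the episode continues with probability $\gamma$.

Each action is the safer one on one side of some indifference belief. An accurate sensor pushes the belief firmly towards one side, and the beliefs accumulate only on a Cantor set. A typical indifference point misses this set, so every wrong decision adds a definite risk. With a poor sensor the beliefs are dense in an interval. If the indifference point lies inside it, an agent that is paid for one action will sometimes choose it wrongly, however large the penalty.

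Two effects compete here. Each observation splits the set of possible beliefs into several copies, and each update shrinks those copies. We measure the balance by a controlled version of the usual formula for the dimension of a fractal \citep{falconer88,falconer97}.

\begin{definition}[Belief Dimension]
In a regular environment, let $L_X(h)$ be the Lipschitz constant of $F_h$ on the beliefs supported in location $X$. Define
\[
Z_n(\alpha)=\max_{X,\pi}\sum_h L_X(h)^\alpha,
\qquad
d=\inf\{\alpha>0: Z_n(\alpha)<1\text{ for some }n\ge1\},
\]
where the sum is over the histories of length $n$ that $\pi$ can produce from $X$.
\end{definition}

The dimension depends on neither the hazard nor the task. We sum over observations but \emph{maximise} over actions. Hence $d$ can be zero even when the beliefs reachable under all policies together are dense in an open set.

We also need a notion of a small change to an environment.

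\begin{definition}[Refinement]
An $\eta$-refinement adds to the state a \textit{mode} $\omega$ from a finite set. The mode has a fixed initial value and is updated deterministically from $(\omega,a,o)$. In mode $\omega$ the dynamics use matrices $M^\omega_{ao}$ that lie entrywise between $(1-\eta)M_{ao}$ and $(1+\eta)M_{ao}$. The refinement has \textit{period} $N$ if each mode has a phase in $\mathbb{Z}_N$ that advances by one at every step.
\end{definition}

We always take $\eta<1$ and $(1+\eta)\gamma<1$. A refinement is again a finite regular environment, with locations $\{\omega\}\times X$, and its hazards and tasks may depend on the mode. The simplest one is the \textit{clock}, with modes $\mathbb{Z}_N$ and $\eta=0$. It is the original environment with hazards that repeat every $N$ steps.

\begin{theorem}[Dimension Threshold]\label{thm:main}
Consider a regular environment with belief dimension $d$.
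\begin{enumerate}[label=(\roman*)]
\item If $d<\alpha<1$, there are $\eta>0$ and $N_0$ such that the following holds in every $\eta$-refinement of period at least $N_0$. For a random hazard,
\[
\lambda^*\le x\quad\text{outside an event of probability }O\big(x^{-(1-\alpha)}\big)\text{ as }x\to\infty.
\]
In particular, $\lambda^*<\infty$ almost surely. Almost surely there is also a $j$ such that, at every history reached by a safe policy, the safe action is unique and is determined by the locations, actions and observations of the last $j$ steps.
\item If $d>1$ and the environment is positive, then for every $\eta>0$ and $N_0$ there are an $\eta$-refinement of period at least $N_0$, a task, and a non-empty open set of hazards for which no safe policy is optimal under any penalty. This persists under all sufficiently small changes to the matrices $M^\omega_{ao}$.
\end{enumerate}
\end{theorem}

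All proofs are in the Appendix. The count behind (i) is as follows. A fixed belief is within $\eps$ of a tie with probability $O(\eps)$, and a set of dimension $d$ has about $\eps^{-d}$ distinguishable beliefs. The obstacle is that the visited set depends on the hazard, and its union over all hazards can have full dimension. We therefore use the randomness twice. At a coarse scale, we show that a short stretch of history cannot contain many near-ties. All hazards in a small box then share one thin set of beliefs. At a fine scale, we show that most hazards in the box have no tie near this set.

For (ii), $d>1$ means that the images of the belief simplex under long histories have a large total length. We shift them slightly so that they overlap along a segment. A surface of ties that crosses this segment then meets an image at every scale.

Since a hazard is just a cost vector, (i) is also a statement about ordinary POMDP planning. In the same refinements, almost every cost vector in the box of hazards has an \emph{exactly} optimal finite-window policy.

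\section{Replacing the Penalty by Other Rewards}

When no penalty works, a designer might try a more elaborate reward. We give this designer wide freedom.

\begin{definition}[Computable Reward]
A computable reward assigns a real number to each finished episode, including its hidden states and its outcome. An algorithm must compute this number to any precision, and its absolute value must be bounded by a polynomial in the episode length. The reward \textit{expresses} a task if every policy maximising its expectation is safe and has the largest expected task return among safe policies.
\end{definition}

This includes finite reward machines with computable outputs, and computable penalties that grow polynomially with time. If $\lambda^*<\infty$, every rational task is expressed by itself together with a large integer penalty.

\begin{theorem}[No Scalar Reward]\label{thm:noreward}
\leavevmode
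\begin{enumerate}[label=(\roman*)]
\item There are a regular environment with $d<1$, a hazard and a task, all rational, such that no computable reward expresses the task.
\item Given rational data of this kind, it is undecidable whether some penalty makes every optimal policy of the given task safe.
\end{enumerate}
\end{theorem}

The reason for (i) is that ranking safety first requires recognising exact ties in risk, and these can encode the halting problem. A computable reward always has a maximiser that does not solve the halting problem. Adding a clock leaves the construction unchanged, so the exceptional hazards in Theorem~\ref{thm:main}(i) do occur.

\section{Examples}

\subsection{Which sensors keep the dimension below one?}

In an MDP every $L_X(h)$ is zero, so $d=0$. In a positive environment, beliefs forget at some rate $\kappa<1$ (Lemma~\ref{lem:distortion}). Hence
\[
d\le\frac{\log|\obs|}{\log(1/\kappa)},
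\]
however many actions there are. An agent with no sensor in such an environment also has $d=0$.

Now fix strictly positive transition matrices, and let a sensor report the new state with error probability at most $q$. Each update then has Lipschitz constant $O(q)$, so $d=O(1/\log(1/q))$ as $q\to0$. Thus accurate sensors and absent sensors both fall under Theorem~\ref{thm:main}(i). The difficult case is a stream of weak evidence about a slowly changing world.

\subsection{Does the threshold appear without any refinement?}

In the hidden-side walk it does, and it has a closed form.

\begin{proposition}[Sensor Threshold]\label{prop:walk}
Consider the hidden-side walk with $0<p,q<1/2$ and $0<\gamma<1$, with or without a clock.
\begin{enumerate}[label=(\roman*)]
\item If $p>q(1-q)$, then $0<d<1$ and $\lambda^*$ is finite for almost every hazard. A random hazard has $\lambda^*>x$ with probability $\Omega(x^{-(1-d)})$.
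\item If $p\le q(1-q)$, then $d\ge1$ and $\lambda^*=\infty$ on a non-empty open set of hazards.
\end{enumerate}
\end{proposition}

For example, if the danger changes side with probability $1\%$ per step, a sensor that is right $98\%$ of the time is already too noisy. Part (i) also shows that the exponent in Theorem~\ref{thm:main} cannot be raised above $1-d$.

\section{Limitations}

\textbf{Periods and refinements:} Theorem~\ref{thm:main}(i) uses a long period so that nearby decisions depend on different random failure probabilities. We do not prove it for period one. Its implied constant depends on the refinement. Part (ii) concerns a small refinement of the given environment, and the case $d=1$ is open in general.

\textbf{Exact safety:} Our results concern exact minimisation of risk. The excess risk of an optimal policy is always at most $2D/\lambda$, so penalties still give approximate safety. Under the random hazards of Theorem~\ref{thm:main}(i), the safe behaviour is unique and leaves the task no freedom. Hazards with built-in ties are covered only by Lemma~\ref{lem:gap}.

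\textbf{Learning:} We study when a suitable penalty exists. We give no algorithm for estimating it, or $d$, from experience.

\section{Related Work}

\textbf{Penalties for safety}: The question we study is due to \citet{rosarl}, and Lemma~\ref{lem:gap} is the analogue for beliefs of their ratio of diameter to controllability. \citet{thomas} and \citet{massiani} obtain finite penalties for fully observed deterministic systems with a bounded time to failure. For POMDPs, \citet{carr} enforce safety by shielding. \citet{wang} give an example in which penalties cannot encode a safety condition imposed on every execution, which is a different objective from minimum risk.

\textbf{Memory and belief geometry}: \citet{sondik} identified finitely transient policies, whose beliefs eventually avoid the decision boundaries and which need finite memory. Theorem~\ref{thm:main}(i) shows when such avoidance is typical. Filter stability \citep{kara,golowich} and small covering numbers \citep{hsu} give approximately optimal policies, which do not yield an exact penalty. Fractal belief sets go back to \citet{blackwell}, and \citet{jurgens} study their dimension without control. The filter of the hidden-side walk and the inequality separating its two regimes are classical \citep[see][]{ordentlich}.

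\textbf{Genericity}: Lemma~\ref{lem:isolation} adapts the isolation arguments of \citet{mvv} and \citet{beier}. The closest analogue of Theorem~\ref{thm:main}(i) is the typical periodicity of piecewise contractions \citep{nogueira}. Bounding complexity by the number of coincident discontinuities is a standard device for piecewise maps \citep{kruglikov}. A threshold at dimension one is familiar from homoclinic bifurcations \citep{palis,moreira}, and the overlapping images in part (ii) form a blender in the sense of \citet{bonatti}. In our setting observations branch, and the decision boundaries come from an infinite-horizon optimisation.

\textbf{Limits of reward}: \citet{abel} give tasks that no Markov reward expresses, and \citet{bowling} characterise the preference orders that rewards represent. Theorem~\ref{thm:noreward} permits history-dependent rewards and asks only that their maximisers be correct. It builds on the undecidability of POMDP planning \citep{madani}, using the embedding of \citet{turakainen} and a Diophantine encoding similar to that of \citet{bell}.

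\section{Conclusion}

We asked whether reward-only safety survives when the agent cannot see the state. Below belief dimension one, a finite penalty works for almost all hazards of long period. Above it, every positive environment has arbitrarily small refinements in which penalties fail on an open set of hazards. In the worst case, even general computable rewards fail. A designer who relies on a penalty for exact safety therefore also relies on a property of the agent's sensors.

\begin{thebibliography}{99}\small
\bibitem[Abel et~al.(2021)]{abel} D.~Abel, W.~Dabney, A.~Harutyunyan, M.~Ho, M.~Littman, D.~Precup and S.~Singh. On the expressivity of Markov reward. \emph{NeurIPS}, 2021.
\bibitem[Altman(1999)]{altman} E.~Altman. \emph{Constrained Markov Decision Processes}. Chapman \& Hall, 1999.
\bibitem[Beier and V\"ocking(2006)]{beier} R.~Beier and B.~V\"ocking. Typical properties of winners and losers in discrete optimization. \emph{SIAM J. Comput.}, 2006.
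\bibitem[Bell(2022)]{bell} P.~Bell. Polynomially ambiguous probabilistic automata on restricted languages. \emph{J. Comput. Syst. Sci.}, 2022.
\bibitem[Blackwell(1957)]{blackwell} D.~Blackwell. The entropy of functions of finite-state Markov chains. \emph{Trans. First Prague Conf. Information Theory}, 1957.
\bibitem[Bonatti and D\'iaz(1996)]{bonatti} C.~Bonatti and L.~D\'iaz. Persistent nonhyperbolic transitive diffeomorphisms. \emph{Ann. Math.}, 1996.
\bibitem[Bowling et~al.(2023)]{bowling} M.~Bowling, J.~Martin, D.~Abel and W.~Dabney. Settling the reward hypothesis. \emph{ICML}, 2023.
\bibitem[Carr et~al.(2023)]{carr} S.~Carr, N.~Jansen, S.~Junges and U.~Topcu. Safe reinforcement learning via shielding under partial observability. \emph{AAAI}, 2023.
\bibitem[Falconer(1988)]{falconer88} K.~Falconer. The Hausdorff dimension of self-affine fractals. \emph{Math. Proc. Cambridge Philos. Soc.}, 1988.
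\bibitem[Falconer(1997)]{falconer97} K.~Falconer. \emph{Techniques in Fractal Geometry}. Wiley, 1997.
\bibitem[Golowich et~al.(2023)]{golowich} N.~Golowich, A.~Moitra and D.~Rohatgi. Planning and learning in partially observable systems via filter stability. \emph{STOC}, 2023.
\bibitem[Hsu et~al.(2007)]{hsu} D.~Hsu, W.~S. Lee and N.~Rong. What makes some POMDP problems easy to approximate? \emph{NeurIPS}, 2007.
\bibitem[Jockusch and Soare(1972)]{jockusch} C.~Jockusch and R.~Soare. $\Pi^0_1$ classes and degrees of theories. \emph{Trans. Amer. Math. Soc.}, 1972.
\bibitem[Jurgens and Crutchfield(2021)]{jurgens} A.~Jurgens and J.~Crutchfield. Divergent predictive states: the statistical complexity dimension of stationary, ergodic hidden Markov processes. \emph{Chaos}, 2021.
\bibitem[Kara and Y\"uksel(2022)]{kara} A.~Kara and S.~Y\"uksel. Near optimality of finite memory feedback policies in partially observed Markov decision processes. \emph{JMLR}, 2022.
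\bibitem[Kruglikov and Rypdal(2006)]{kruglikov} B.~Kruglikov and M.~Rypdal. Entropy via multiplicity. \emph{Discrete Contin. Dyn. Syst.}, 2006.
\bibitem[Madani et~al.(2003)]{madani} O.~Madani, S.~Hanks and A.~Condon. On the undecidability of probabilistic planning and related stochastic optimization problems. \emph{Artif. Intell.}, 2003.
\bibitem[Massiani et~al.(2023)]{massiani} P.-F. Massiani, S.~Heim, F.~Solowjow and S.~Trimpe. Safe value functions. \emph{IEEE Trans. Autom. Control}, 2023.
\bibitem[Matiyasevich(1993)]{matiyasevich} Y.~Matiyasevich. \emph{Hilbert's Tenth Problem}. MIT Press, 1993.
\bibitem[Moreira and Yoccoz(2001)]{moreira} C.~Moreira and J.-C. Yoccoz. Stable intersections of regular Cantor sets with large Hausdorff dimensions. \emph{Ann. Math.}, 2001.
\bibitem[Mulmuley et~al.(1987)]{mvv} K.~Mulmuley, U.~Vazirani and V.~Vazirani. Matching is as easy as matrix inversion. \emph{Combinatorica}, 1987.
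\bibitem[Nangue~Tasse et~al.(2023)]{rosarl} G.~Nangue~Tasse, T.~Love, M.~Nemecek, S.~James and B.~Rosman. ROSARL: Reward-only safe reinforcement learning. arXiv:2306.00035, 2023.
\bibitem[Nogueira et~al.(2014)]{nogueira} A.~Nogueira, B.~Pires and R.~Rosales. Asymptotically periodic piecewise contractions of the interval. \emph{Nonlinearity}, 2014.
\bibitem[Ordentlich and Weissman(2006)]{ordentlich} E.~Ordentlich and T.~Weissman. On the optimality of symbol-by-symbol filtering and denoising. \emph{IEEE Trans. Inf. Theory}, 2006.
\bibitem[Palis and Takens(1987)]{palis} J.~Palis and F.~Takens. Hyperbolicity and the creation of homoclinic orbits. \emph{Ann. Math.}, 1987.
\bibitem[Sondik(1978)]{sondik} E.~Sondik. The optimal control of partially observable Markov processes over the infinite horizon: discounted costs. \emph{Oper. Res.}, 1978.
\bibitem[Sutton and Barto(2018)]{sutton} R.~Sutton and A.~Barto. \emph{Reinforcement Learning: An Introduction}. MIT Press, 2018.
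\bibitem[Thomas et~al.(2021)]{thomas} G.~Thomas, Y.~Luo and T.~Ma. Safe reinforcement learning by imagining the near future. \emph{NeurIPS}, 2021.
\bibitem[Turakainen(1969)]{turakainen} P.~Turakainen. Generalized automata and stochastic languages. \emph{Proc. Amer. Math. Soc.}, 1969.
\bibitem[Wang et~al.(2018)]{wang} Y.~Wang, S.~Chaudhuri and L.~Kavraki. Bounded policy synthesis for POMDPs with safe-reachability objectives. \emph{AAMAS}, 2018.
\end{thebibliography}

\appendix
\section{Proofs of Theoretical Results}

The risk of a policy started from belief $b$ is $\sum_{s,a}c(s,a)\,\mathbb{E}[\text{number of visits to }(s,a)]$. The expectations do not depend on $c$, so this formula extends the risk linearly to all real vectors $c$.

Let $Q_c(b,a)$ be the least risk among policies that begin with $a$, and define the \textit{gap} $\Delta_c(b,a)=Q_c(b,a)-\min_{a'}Q_c(b,a')$. An action is \textit{safe at $b$} if its gap is zero. For hazards $c,c'$, the risk from each state lies in $[0,1]$, so
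\begin{equation}\label{eq:lip}
|Q_c(b,a)-Q_{c'}(b',a)|\le|b-b'|+D\|c-c'\|_\infty .
\end{equation}
Gaps obey twice this bound.

\begin{lemma}[Gap Bound]\label{lem:gap}
A policy is safe if and only if it takes a safe action at every history that it reaches. If all positive gaps at histories reached by safe policies are at least $C>0$, then $\lambda^*\le2D/C$.
\end{lemma}
\begin{proof}
Telescoping the Bellman equation shows that the excess risk of a policy is the expected sum of the gaps of its actions. This gives the first claim. Suppose that $\pi$ takes an action of positive gap with probability $P>0$. Its excess risk is at least $CP$. Modify $\pi$ so that it acts safely from the first such occasion onwards. The new policy is safe, and its task return is lower by at most $2DP$. It is therefore strictly better when $\lambda>2D/C$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(i)}

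\begin{lemma}[Isolation]\label{lem:isolation}
Consider a refinement of period $N$ with continuation bound $\gamma$. Put $\theta=\gamma^{N/2}/(1-\gamma)$ and suppose $9^k\theta\le1/4$. Let $b_1,\dots,b_k$ be beliefs whose phases are, modulo $N$, integers $t_1<\dots<t_k\le t_1+N/2$. Let $a_i\ne a_i'$ and
\[
g_i(c)=Q_c(b_i,a_i)-Q_c(b_i,a_i').
\]
In any box with sides between $\rho/2$ and $\rho$, the fraction of $c$ with $|g_i(c)|\le\eps$ for all $i$ is $O((\eps/\rho)^k)$. The constant depends only on $k$ and the number of state-action pairs.
\end{lemma}
\begin{proof}
Let $\chi_j$ be the indicator vector of the pairs with phase $t_j$ and action $a_j$. These vectors have disjoint supports. The slope of a policy's risk along $\chi_j$ is its expected number of uses of $a_j$ in that phase. The expected number of steps taken at times $N/2$ or later is at most $\theta$. Since $Q_c$ is a minimum of such linear functions, the difference quotients of $g_i$ along $\chi_j$ are:
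\begin{itemize}[nosep]
\item at least $1-\theta$ if $j=i$;
\item at most $\theta$ in absolute value if $j<i$, because that phase is at least $N/2$ steps away;
\item at most $1+\theta\le2$ in absolute value if $j>i$.
\end{itemize}
Suppose that $c$ and $c'=c+\sum_j\xi_j\chi_j$ both satisfy the $k$ inequalities. Choose $i$ maximising $9^i|\xi_i|$. Changing one coordinate at a time gives
\[
2\eps\ge|g_i(c')-g_i(c)|\ge|\xi_i|\Big(1-\theta\sum_{j\le i}9^{i-j}-2\sum_{j>i}9^{i-j}\Big)\ge\frac{|\xi_i|}2 .
\]
Hence $\|\xi\|_\infty\le4\cdot9^k\eps$. Every slice of the set parallel to the span of the $\chi_j$ thus has volume $O(\eps^k)$, and Fubini's theorem completes the proof.
\end{proof}

\paragraph{Step 1: Constants.}
Choose $\alpha_0\in(0,\alpha)$ and $n_0$ with $Z_{n_0}(\alpha_0)<1$. Lipschitz constants are submultiplicative under composition, so $Z_{n+n'}\le Z_nZ_{n'}$. By regularity, the denominator of each possible update is positive on the whole simplex of its location. Its Lipschitz constant therefore depends continuously on the matrices. For small $\eta$, all $\eta$-refinements then satisfy
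\begin{equation}\label{eq:decay}
Z_n(\alpha_0)\le K_0\nu^n,\qquad L_X(h)\le K_1\nu^{|h|/\alpha_0},\qquad K_1=K_0^{1/\alpha_0},
\end{equation}
with common constants $K_0\ge1$ and $\nu<1$. They also have a common continuation bound, which we again call $\gamma$.

Let $m$ be the size of the largest location. Put
\[
\zeta=\frac{\alpha-\alpha_0}{m+1},\qquad k=m+\lceil1/\zeta\rceil,\qquad K_2=2K_1+2D.
\]
Choose $W$ with $|\action|^kK_0\nu^W\le1/2$. Then choose $N_0\ge2W$ so large that Lemma~\ref{lem:isolation} applies to $k$, and hence also to $1$, for every $N\ge N_0$.

Fix an $\eta$-refinement of such a period. From now on implied constants may depend on it. Let $\eps$ be small and put $\rho=\eps^\zeta$. Fix a net of $O(\rho^{-m})$ beliefs such that every belief on a location is within $\rho$ of a net point on the same location.

\paragraph{Step 2: Few near-ties in a window.}
Call $c$ \textit{tangled} if some possible history of length $W$, from some belief on a location, has $k$ decision times at which two distinct actions have $Q_c$-values within $K_2\rho$ of each other. By \eqref{eq:lip} and \eqref{eq:decay}, the same then holds from a net point with tolerance $(K_2+2K_1)\rho$. There are $O(\rho^{-m})$ choices of net point, history, times and actions. Applying Lemma~\ref{lem:isolation} to the unit box, we find that the tangled hazards lie in a set of probability $O(\rho^{k-m})=O(\eps)$.

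Partition the hazards into boxes with sides between $\rho/2$ and $\rho$. The boxes that consist entirely of tangled hazards have total probability $O(\eps)$. Fix any other box, and an untangled $\bar c$ in it.

\paragraph{Step 3: One thin set of beliefs for the whole box.}
Call a possible history \textit{admissible from $b$} if each of its actions is safe at the current belief for some hazard in the box. For a net point $\bar b$ on a location $X$, let $\mathcal T(\bar b)$ be the tree of possible histories from $\bar b$ that use only actions with $\Delta_{\bar c}\le K_2\rho$. By \eqref{eq:lip} and \eqref{eq:decay}, this tree contains every history that is admissible from a belief within $\rho$ of $\bar b$.

Since $\bar c$ is untangled, any $W$ consecutive steps in the tree contain fewer than $k$ nodes at which several actions are allowed. The length-$W$ continuations of any node are therefore produced by at most $|\action|^k$ policies: we need only list the action to take at the first such node on a branch, at the second, and so on. By \eqref{eq:decay}, the sum of $L^{\alpha_0}$ over these continuations is at most $|\action|^kK_0\nu^W\le1/2$. Splitting each history into blocks of length $W$ and a bounded remainder gives
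\[
\sum_{h\in\mathcal T(\bar b)}L_X(h)^{\alpha_0}=O(1),
\]
where the sum includes all lengths.

Call $(X,h)$ \textit{coarse} if $L_X(h)>\eps$ and $h$ is admissible from some belief on $X$. Summing over the net, we see that there are $O(\rho^{-m}\eps^{-\alpha_0})$ coarse pairs.

Now take any history that is admissible from $b_0$. Each suffix is admissible from the belief at which it starts. Either the whole history is coarse, or it has a shortest suffix with Lipschitz constant at most $\eps$. That suffix is empty, or consists of one step followed by a coarse pair. Together with its starting location, it determines the final belief to within $2\eps$. Thus all beliefs reached by safe policies, for all hazards in the box, lie within $2\eps$ of a fixed set of $O(\rho^{-m}\eps^{-\alpha_0})$ beliefs.

\paragraph{Step 4: No tie on that set.}
Call $c$ \textit{bad} if two distinct actions have $Q_c$-values within $\eps$ at some belief reached by a safe policy. If $c$ lies in our box, their values are then within $5\eps$ at one of the fixed beliefs. By Lemma~\ref{lem:isolation} with $k=1$, the bad fraction of the box is
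\[
O\big(\rho^{-m}\eps^{-\alpha_0}\cdot\eps/\rho\big)=O(\eps^{1-\alpha}).
\]
Summing over boxes, the bad hazards lie in a set of probability $O(\eps^{1-\alpha})$. Every other hazard has $\lambda^*\le2D/\eps$ by Lemma~\ref{lem:gap}. This is the tail bound.

Almost every hazard is therefore not bad for some $\eps>0$. At each belief reached by a safe policy, the safe action is then unique and all other gaps exceed $\eps$. Choose $j$ with $2K_1\nu^{j/\alpha_0}<\eps/2$. Two such histories that share their last $j$ steps, including locations, have beliefs within $\eps/2$. By \eqref{eq:lip} they have the same safe action. \qed

\subsection{Proof of Theorem~\ref{thm:main}(ii)}

There is now one location, so we drop it from the notation. Derivatives act on the space $E$ of row vectors with sum zero.

\begin{lemma}[Distortion]\label{lem:distortion}
In a positive environment there are $K$ and $\kappa<1$ such that, for all non-empty $h$ and all beliefs $y,y'$,
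\[
L(h)\le K\kappa^{|h|},\qquad L(h)\le K\|F_h'(y)\|,\qquad \|F_h'(y')-F_h'(y)\|\le K|y'-y|\,\|F_h'(y)\|.
\]
\end{lemma}
\begin{proof}
Let $B$ bound the ratio of two entries in the same column of any $M_{ao}$. The same bound holds for $M_h$ and for the vector $\mu=M_h\mathbf 1$. The belief $F_h(b)$ is a mixture of the $F_h(\delta_s)$ with weights proportional to $b(s)\mu(s)$. These weights are $2B$-Lipschitz in $b$. Hence $L(h)\le B\diam F_h$, where $\diam F_h$ is the diameter of the image.

Conditionally on $h$, the hidden state is a Markov chain whose transition rows are within a factor $B^2$ of each other. Coupling gives $\diam F_h\le2(1-B^{-2})^{|h|}$, which proves the first bound. Direct calculation gives
\[
F_h(y')-F_h(y)=\frac{y\mu}{y'\mu}\,(y'-y)F_h'(y).
\]
So $\diam F_h\le4B\|F_h'(y)\|$, which proves the second bound. Differentiating the identity in $y'$ proves the third.
\end{proof}

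\paragraph{Step 1: Many nearly parallel updates.}
Since $d>1$, there is an $\alpha>1$ with $Z_n(\alpha)\ge1$ for all $n$. Hence $Z_n(1)\ge(K\kappa^n)^{1-\alpha}\to\infty$. Let $\pi_n$ attain $Z_n(1)$. For each of its histories with $L(h)>0$, put $y_h=F_h(b_0)$ and $J_h=F_h'(y_h)$.

The pairs $(y_h,J_h/\|J_h\|)$ lie in a compact set, with $y_h$ bounded away from the boundary of the simplex. Weight them in proportion to $L(h)$, pass to a weakly convergent subsequence, and take a point $(y_*,J)$ in the support of the limit. By a diagonal argument and Lemma~\ref{lem:distortion}, there are sets $H_n$ of these histories such that
\[
\sum_{h\in H_n}\|J_h\|\to\infty,\qquad (y_h,J_h/\|J_h\|)\to(y_*,J)\ \text{ uniformly on }H_n .
\]
Below, $o(1)$ refers to $n\to\infty$ along this subsequence.

\paragraph{Step 2: A dominant direction.}
We claim that there are an integer $m$ and maps $U_1,\dots,U_m$ of $E$, as close to the identity as we wish, such that $JU_1\cdots JU_m$ has a simple positive eigenvalue $\tau$ that exceeds all others in modulus.

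Since $J\ne0$, some $U$ near the identity has $\operatorname{tr}(JU)\ne0$. Split $E$ into invariant subspaces on which $JU$ is invertible and nilpotent. The first is non-zero, and any small change of $JU$ on it can be made by a small change of $U$. We may thus assume that the eigenvalues of largest modulus are one simple real eigenvalue, or one simple conjugate pair whose argument is a rational multiple of $\pi$. Some power $(JU)^m$ is a positive scalar on the corresponding line or plane. For a plane, alter the last factor to stretch one direction in it slightly. This proves the claim.

Put $T=\tau^{-1}JU_1\cdots JU_m$. Choose a unit vector $v$ with $vT=v$, and a linear functional $u$ with $u(v)=1$ and $u(zT)=u(z)$. Give $\ker u$ a norm $|\cdot|_*$ in which $T$ is a strict contraction. Every map sufficiently close to $T$ preserves the convex cone
\[
\cone=\{tv+z: z\in\ker u,\ |z|_*\le t\}.
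\]
Write $y\preceq y'$ if $y'-y\in\cone$. Let $\sigma(t)=y_*+tv$, and let $\mathcal U$ be the ball of beliefs of radius $2\rho$ about $y_*$. We choose $\rho$ small and then $n$ large.

\paragraph{Step 3: The refinement.}
Let $N=mn$, and split each period into $m$ blocks of length $n$. The mode is the history since the start of the current period. We call the empty history the \textit{root}, and use a separate copy of it as the initial mode. A \textit{cycle} is a history $\mathbf h=(h_1,\dots,h_m)\in H_n^m$.

When block $i$ ends and $h_1,\dots,h_i\in H_n$, multiply the last matrix of the block on the right by the matrix of the affine map
\[
y\mapsto y_*+(y-y_{h_i})U_i .
\]
For $i=m$, include also a translation of length at most $\rho+o(1)$, to be chosen below. These factors have unit row sums and are close to the identity. Since every $M_{ao}$ is strictly positive, the result is an $\eta$-refinement.

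Let $G_{\mathbf h}$ be the new belief update over a cycle. Its Lipschitz constant on the whole simplex is $o(1)$. By Lemma~\ref{lem:distortion} and the chain rule, on $\mathcal U$ we have
\begin{equation}\label{eq:parallel}
G_{\mathbf h}'=\ell_{\mathbf h}\big(T+O(\rho)+o(1)\big),\qquad \ell_{\mathbf h}=\tau\prod_i\|J_{h_i}\|=o(1),\qquad \sum_{\mathbf h}\ell_{\mathbf h}\to\infty .
\end{equation}
We can therefore choose centres $t_{\mathbf h}\in[-\rho,\rho]$ such that the intervals $|t-t_{\mathbf h}|\le\ell_{\mathbf h}\rho/8$ cover $[-\rho,\rho]$. Choose the translations so that $G_{\mathbf h}(\sigma(-3\rho/4))=\sigma(t_{\mathbf h})$.

Each $G_{\mathbf h}$ now maps the whole simplex to within $o(1)$ of $\sigma(t_{\mathbf h})$, and hence into $\mathcal U$. By \eqref{eq:parallel} it preserves $\preceq$ on $\mathcal U$. Integrating \eqref{eq:parallel} over a distance $\rho/4$ in the directions $\pm v$ gives
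\begin{equation}\label{eq:cover}
G_{\mathbf h}(\sigma(-\rho))\preceq\sigma(t)\preceq G_{\mathbf h}(\sigma(-\rho/2))\qquad\text{whenever }|t-t_{\mathbf h}|\le\ell_{\mathbf h}\rho/8 .
\end{equation}
Both differences lie in the interior of $\cone$.

\paragraph{Step 4: The hazard.}
In each mode, allow the action chosen by $\pi_n$, restarted at every block. Let $a$ be its first action. At the root, but not in the initial mode, also allow a second action $a'$. All other actions are \textit{forbidden}.

Let $\psi$ be the column vector with $y\psi=u(y-y_*)$ for all beliefs $y$, and take $\delta>0$ with $D\delta\|\psi\|_\infty<1/4$. Define $\varphi$ to be $1$ for forbidden actions, $-\delta\psi(s)$ for $a'$ at the root, and $0$ otherwise. For small $\beta>0$, the vector $c^\circ=e/2+\beta\varphi$ lies in the interior of the box of hazards. Under it, a policy has risk $1/2+\beta\,\mathbb{E}\sum_t\varphi$.

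The expected sum exceeds $3/4$ if the first action is forbidden, and is below $1/4$ if no action is forbidden. So forbidden actions are never safe. After a visit to the root, the expected number of further visits is at most $\gamma^N/(1-\gamma^N)=o(1)$. For every $c$ in a small enough neighbourhood of $c^\circ$, we therefore have at the root
\[
\Phi(y):=\frac{Q_c(y,a)-Q_c(y,a')}{\beta\delta}=u(y-y_*)+R(y),
\]
where $R$ has supremum and Lipschitz constant $o(1)$. Indeed, $R$ is a difference of two minima of linear functions whose coefficients are $o(1)$.

For large $n$, the function $\Phi$ is thus non-decreasing for $\preceq$. It is negative within distance $o(1)$ of $\sigma([-\rho,-\rho/2])$, and it satisfies $\Phi(\sigma(-\rho))<-\rho/2$ and $\Phi(\sigma(\rho))>0$.

\paragraph{Step 5: Arbitrarily small gaps.}
Fix $0<\eps<\rho/2$, and choose $t_0\in[-\rho,\rho]$ with $\Phi(\sigma(t_0))=-\eps$. Put $\Phi_0=\Phi$. Suppose that $\Phi_j$ is continuous and non-decreasing on $\mathcal U$, with $\Phi_j(\sigma(t_j))=-\eps$. Take a cycle $\mathbf h_{j+1}$ whose interval contains $t_j$, and put $\Phi_{j+1}=\Phi_j\circ G_{\mathbf h_{j+1}}$. This function is again non-decreasing on $\mathcal U$. By \eqref{eq:cover} and the intermediate value theorem, there is a $t_{j+1}\in[-\rho,-\rho/2]$ with $\Phi_{j+1}(\sigma(t_{j+1}))=-\eps$.

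Consider the history that runs the cycles $\mathbf h_j,\mathbf h_{j-1},\dots,\mathbf h_1$ in this order. The first cycle starts in the initial mode, where only $a$ is allowed. Each later cycle $\mathbf h_i$ starts within $o(1)$ of $\sigma(t_i)$, where $\Phi<0$ and so $a$ is the only safe action. Every safe policy therefore reaches this history with positive probability. The final value of $\Phi$ is $\Phi_j(b_0)$, which tends to $-\eps$ as $j\to\infty$ because the $G_{\mathbf h}$ are uniform contractions. For large $j$, the gap of $a'$ there lies in $(0,2\beta\delta\eps)$.

Let the task pay $1$ for $a'$ at the root and $0$ otherwise. Change any safe policy at this history so that it takes $a'$ and then acts safely. Conditionally on the history, its task return rises by at least $1-o(1)\ge1/2$, while its risk rises by less than $2\beta\delta\eps$. For any given $\lambda$, this is an improvement once $\eps$ is small.

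Finally, Step 5 uses only bounds that hold with a margin, for finitely many maps on compact sets. They persist under small changes to the matrices. \qed

\subsection{Proof of Theorem~\ref{thm:noreward}}

\textit{(i)} Let $H\subset\mathbb{N}$ be the halting set. There is an integer polynomial $P$ such that $n\in H$ if and only if $P(n,x)=0$ for some $x\in\mathbb{N}^k$ \citep{matiyasevich}. Then $g=1-2P^2$ equals $1$ at the zeros of $P$ and is negative at all other integer points.

Let $z(n,x)\in\mathbb{Q}^m$ list the monomials of degree at most $\deg g$. Incrementing $n$ multiplies this vector by a fixed matrix $T_0$, and incrementing $x_i$ multiplies it by a fixed $T_i$. Let $T_*$ be the identity.

Identify $\mathbb{R}^m$, by a rational linear map, with the vectors of sum zero in $\mathbb{R}^{m+1}$, and let $\bar b$ be the uniform belief. For small rational $\zeta>0$, the maps
\[
\bar b+z\mapsto\bar b+\zeta zT_i
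\]
are given by strictly positive stochastic matrices $P_i$. Choose a rational vector $\psi$ with $\bar b\psi=0$ and $z(n,x)\psi=g(n,x)$.

The environment has three locations, each with $m+1$ states. Its actions are $1,\dots,k$ and \textit{quit}. It starts in the first location with belief $\bar b+\zeta z(0,0)$. A \textit{neutral} ending is unsafe with conditional probability $1/2$.
\begin{itemize}
\item \textit{Listen.} Whatever the action, the episode ends neutrally with probability $1/2$. With probability $1/4$ it applies $P_0$ and emits \textit{tick}. With probability $1/4$ it applies $P_*$, emits \textit{go} and moves to Decide.
\item \textit{Decide.} Quitting ends the episode neutrally and earns the only task reward, which is $1$. Any other action ends it neutrally with probability $1/2$, and otherwise applies $P_*$ and moves to Search.
\item \textit{Search.} Action $i$ ends the episode neutrally with probability $1/2$, and otherwise applies $P_i$. Quitting ends it, with failure probability $1/2-\zeta\psi(s)$.
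\end{itemize}
The last two locations emit a constant observation. For small $\zeta$ this is a valid regular environment and hazard. Each update has Lipschitz constant $O(\zeta)$, so $Z_1(1/2)<1$ and $d<1$.

Suppose that $t$ transitions have occurred, including $n$ ticks and $x_i$ uses of action $i$ in Search. The belief is then $\bar b+\zeta^{t+1}z(n,x)$, and quitting in Search has risk $1/2-\zeta^{t+2}g(n,x)$. All other endings are neutral.

Consider the agent in Decide after $n$ ticks. If $n\in H$, it can achieve a risk below $1/2$, so quitting is unsafe. If $n\notin H$, it cannot, so quitting is safe and is strictly best for the task. Thus any policy that is best among the safe policies quits there exactly when $n\notin H$. Every such policy computes $H$.

Now take a computable reward. Episode lengths have geometric tails, so its expectation can be computed to any precision from finitely many values of the policy, uniformly over policies. Its maximum is therefore computable, and a policy's failure to attain it can be detected in finite time. So the maximisers form a non-empty $\Pi^0_1$ class of sequences over the finite alphabet $\action$. By the low basis theorem \citep{jockusch}, every such class has a low member, and a low sequence does not compute $H$. Hence the reward does not express the task.

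\textit{(ii)} Given $j\in\mathbb{N}$, repeat the construction with $g(n,x)=1-2P(j,x)^2$, which ignores the ticks. If $j\notin H$, always quitting in Decide both minimises risk and maximises task return. Every $\lambda>0$ then makes all optimal policies safe. If $j\in H$, quitting in Decide is always unsafe, but after $n$ ticks its gap is at most $\zeta^n$. Every optimal policy quits once $\lambda\zeta^n<1$, so no penalty works. \qed

\subsection{Proof of Proposition~\ref{prop:walk}}

In log-odds, the two belief updates are $x\mapsto\phi(x)\pm\ell$, where
\[
\phi(x)=\log\frac{(1-p)e^x+p}{pe^x+1-p},\qquad \ell=\log\frac{1-q}{q}.
\]
The function $\phi$ is odd, with $0<\phi'\le1-2p$. Let $x_*=\phi(x_*)+\ell$. Both maps preserve $I=[-x_*,x_*]$. Their images cover $I$ if $\phi(x_*)\ge\ell$, and are disjoint otherwise. The covering condition is equivalent to $x_*\ge2\ell$, and hence to $\phi(2\ell)\ge\ell$. With $w=e^\ell$, this reads $(1-p)w^2+p\ge w(pw^2+1-p)$. Dividing by $w-1$ reduces it to $p\le w/(1+w)^2=q(1-q)$.

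Let $\Lambda$ be the attractor of the two maps, viewed as a set of beliefs. It has no isolated points. At each phase, the closure of the reachable beliefs is the union of $\Lambda$ and a countable set.

Actions do not affect the dynamics, so the gap of the worse action at $b$ is $|f(b)|$, where $f(b)=\sum_sb(s)\big(c(s,a_1)-c(s,a_2)\big)$ uses the hazard of the current phase. If a reachable belief has gap $\eps>0$, then $\lambda^*\ge1/\eps$, because the task can pay $1$ for the worse action.

\textit{(ii)} Here $\Lambda$ is an interval that is covered by its images. So $Z_n(1)\ge1$ for all $n$, and $d\ge1$. For a non-empty open set of hazards, $f$ changes sign inside $\Lambda$. There are then arbitrarily small positive gaps, so $\lambda^*=\infty$.

\textit{(i)} Here $\Lambda$ is generated by two smooth contractions with non-vanishing derivatives and disjoint images. Such a set has Hausdorff dimension $\delta\in(0,1)$ and positive finite $\delta$-dimensional measure. Moreover, the $\delta$-th powers of the lengths of its level-$n$ intervals have a sum bounded above and below \citep[Chapters 4 and 5]{falconer97}. By Lemma~\ref{lem:distortion}, these lengths are comparable to $L(h)$, so $d=\delta$.

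The closure of the reachable beliefs is a compact null set. Almost surely $f$ has no zero on it at any phase, and Lemma~\ref{lem:gap} gives $\lambda^*<\infty$. On the other hand, since $\Lambda$ has positive $d$-dimensional measure, its $\eps$-neighbourhood has length $\Omega(\eps^{1-d})$. The zero of $f$ has a density that is bounded below near $\Lambda$. So with probability $\Omega(\eps^{1-d})$ some reachable belief has a positive gap of size $O(\eps)$, which gives the lower bound. \qed

\end{document}
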